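# Curvature and Reversal Limits of Delay-Independent Direct Coupling for Unicycle Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a direct coupling, each unicycle feeds the delayed map-frame position errors of its neighbors into its own tracking law. For a standard gain-scheduled law with parameters $\psi,b$ and a straight reference, Bi showed that the linearized formation is stable for every constant delay exactly when the product of coupling gain and degree is below $2\psi(1+\psi)$. This paper determines how far such a guarantee extends to other references and to other laws scheduled on the reference velocity. Over references of curvature at most $\kappa$, the threshold of the same law is asymptotic to $\sqrt b/(\psi\kappa)$ as $\kappa\to\infty$, both for constant delays and for time-varying delays on directed, switching graphs. For a planner that can drive straight ahead and turn symmetrically, a memoryless law with a delay-independently stable linearization exists if and only if the planner never reverses. With reversing, and with jumps of the reference velocity allowed, no such law exists at any positive gain. Without reversing, an explicit law admits any prescribed gain, and its nonlinear closed loop converges globally on references of infinite length. Five controller states restore delay independence of the linearization for all references with velocities in a given bounded set.

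## I. INTRODUCTION

Vehicles that keep a formation over a wireless network act on outdated information about each other. When the age of this information is unknown, one would like a coupling that is stable for every delay. In a warehouse, this property is needed on all the motions that a planner produces, including tight turns, stops and shunting.

The simplest architecture is *direct coupling*, which adds the neighbors' errors to the error seen by each tracking law [2], [3]. Its classical guarantees depend on the delay [4]. Bi [1] proposed a cascade that tolerates all bounded delays on forward references, and compared it with a direct coupling of the gain-scheduled law of [5], [6]. The comparison rests on [1, Prop. 2], the closest earlier result: for a straight reference, an undirected $d$-regular graph and coupling gain $c$, the linearized direct coupling is stable for every uniform constant delay if and only if $cd<2\psi(1+\psi)$. That result leaves open whether a threshold exists on other references, and whether it belongs to the law or to the architecture.

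On a turn, a delay also rotates the received error relative to the vehicle. A longitudinal correction then feeds the lateral error, which a unicycle can remove only by moving. Related effects are known for mismatched compasses [7] and for periodic agreement trajectories under delay [8]. The obstruction found here has the same origin as those of Brockett [9] and Lizárraga [10], the loss of linear controllability at rest, but their results concern a single system without delay. The contributions are:

1. For the law studied in [1], with fixed $\psi,b$, the threshold over references of curvature at most $\kappa$ is $(1+o(1))\sqrt b/(\psi\kappa)$ as $\kappa\to\infty$. Hence no positive gain is safe for all the references that [1] admits (Theorem 1).
2. If the planner can drive straight ahead, turn symmetrically and reverse, with jumps in velocity, then no memoryless law is delay tolerant at any positive gain. The same holds for laws of any order for which a certain determinant is nonzero (Theorem 2).
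3. Neither hypothesis can be dropped. Without reversing, a memoryless law admits any prescribed gain (Theorem 3, Corollary 1). With reversing, a law with five states does so (Theorem 4).

As in [1, Prop. 2], delay tolerance refers to the linearization; Theorem 3 also treats the nonlinear loop. The longer proofs are in the Appendix.

*Notation:* $\xi(\theta)=(\cos\theta,\sin\theta)^\top$, $\xi^\perp(\theta)=(-\sin\theta,\cos\theta)^\top$, $R(\theta)=[\xi(\theta),\xi^\perp(\theta)]$ and $J=R(\pi/2)$. The first unit vector of any dimension is $\iota$, the imaginary unit is $\mathrm j$, and $|\cdot|$ is the Euclidean norm. Differential inequalities hold almost everywhere.

## II. PROBLEM FORMULATION

Vehicle $i$ obeys $\dot p_i=v_i\xi(\theta_i)$, $\dot\theta_i=\omega_i$. Its reference $(p_{ri},\theta_{ri})$ obeys the same equations with a piecewise continuous velocity $u_{ri}=(v_{ri},\omega_{ri})^\top$, which the planner chooses in a bounded set $V\subset\mathbb R^2$. The errors are $e_i=p_{ri}-p_i$ and $\vartheta_i=\theta_{ri}-\theta_i\in\mathbb R$. As in [1], the direct coupling replaces $e_i$ in the tracking law by

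$$
s_i=e_i+c\sum_ja_{ij}\,[e_i-e_j(t-\tau_{ij})]=(1+x_i)e_i-x_ir_i. \tag{1}
$$

Here $x_i=c\sum_ja_{ij}$, and $r_i$ is a convex combination of the received errors ($r_i=0$ if there are none).

**Assumption 1.** The weights $a_{ij}(t)\ge0$ are piecewise constant, and $x_i(t)\le x$. The delays $\tau_{ij}(t)\ge0$ are piecewise continuous, and $t-\tau_{ij}(t)\to\infty$. Initial histories are bounded and continuous on $(-\infty,0]$.

The number $x>0$ is called the *gain*; it is the product $cd$ of [1]. Throughout, $y=1+x$. Assumption 1 covers directed, switching graphs, constant delays, and sample-and-hold links with bounded delays.

**Assumption 2.** All vehicles use the same law, which has $n\ge0$ internal states. The inputs $(v_i,\omega_i)$ and the derivatives of these states are functions of $u_{ri}$ and of $R(-\theta_i)s_i$, $\vartheta_i$ and the internal states. Where the last three arguments vanish, the inputs equal $u_{ri}$, the internal states are at rest, and the functions are differentiable in these arguments. The derivatives are bounded Borel functions of $u_{ri}$.

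The law is *memoryless* if $n=0$. Its gains need not be continuous in $u_{ri}$. Laws that use time stamps, a clock or a preview of the reference are not covered.

Drop the index $i$, let $(\mu,\nu)^\top=R(-\theta_r)e$ and $\bar s=R(-\theta_r)s$, and let $z\in\mathbb R^{n+1}$ consist of $\vartheta$ followed by the internal states. The linearization at zero error is

$$
\begin{bmatrix}\dot\mu\\ \dot z\end{bmatrix}=\omega_r\nu\,\iota-K(u_r)\bar s-G(u_r)z,\qquad \dot\nu=-\omega_r\mu+v_r\vartheta, \tag{2}
$$

with $K=[k_\parallel,k_\perp]\in\mathbb R^{(n+2)\times2}$ and $G\in\mathbb R^{(n+2)\times(n+1)}$. The equation for the lateral error $\nu$ is the same for every law.

A law is *delay tolerant* on $V$ at gain $x$ if the following holds for every network satisfying Assumption 1 and all references with velocities in $V$. All solutions of (1), (2) are bounded, and they tend to zero if $\inf_{i,t}v_{ri}(t)>0$.

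The negative results establish more than the negation of this property. A law *fails* on $V$ at gain $x$ if there are a periodic, piecewise constant velocity $u_r(t)\in V$ and a uniform constant delay with the following effect. On every constant graph with $x_i=x$ for all $i$, and with translates of one reference of velocity $u_r$, the system (1), (2) has an exponentially growing solution. In particular, two vehicles suffice.

## III. CONTROLLER DESIGN

Three laws are considered.

*Gain-scheduled law.* The law used in [1] has parameters $\psi,b>0$. With $k_r=2\psi\sqrt{\omega_r^2+bv_r^2}$, it reads

$$
v=v_r\cos\vartheta+k_r\,\xi(\theta)^\top s,\qquad
\omega=\omega_r+k_r\vartheta+bv_r\frac{\sin\vartheta}{\vartheta}\,\xi^\perp(\theta)^\top s. \tag{3}
$$

*Look-ahead law.* For a length $\ell>0$ and a saturation level $\rho>0$, let $w=\rho s/\max\{\ell,|s|\}$ and

$$
\omega=\omega_r+\frac{v_r}{\ell}\bigl(\vartheta+\xi^\perp(\theta)^\top w\bigr),\qquad
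v=v_r\bigl(\cos\vartheta+\xi(\theta)^\top w\bigr)-\ell\vartheta\omega. \tag{4}
$$

Put $q=e+\ell\vartheta\,\xi^\perp(\theta)$. Since $\xi(\theta_r)=\cos\vartheta\,\xi(\theta)+\sin\vartheta\,\xi^\perp(\theta)$, differentiation gives

$$
\dot q=-v_r\bigl[w+(\vartheta-\sin\vartheta)\xi^\perp(\theta)\bigr],\qquad
\ell\dot\vartheta=-v_r\bigl[\vartheta+\xi^\perp(\theta)^\top w\bigr]. \tag{5}
$$

The turn rate of the reference has disappeared, and both components of $q$ are corrected at the same rate. To first order, $q$ is the error of the classical look-ahead point [11]. The vehicles still broadcast $e$.

*Law with memory.* Choose units in which $|u_r|\le1$ on $V$, and identify the plane with $\mathbb C$. For $\gamma\in(0,1)$, let $\bar f\in\mathbb C$ and $\bar Y\in\mathbb C^2$ obey

$$
\dot{\bar f}=\gamma(\bar s-\bar f)-\mathrm j\omega_r\bar f,\qquad
\dot{\bar Y}=-(1+\mathrm j\omega_r)\bar Y-\gamma^2u_r\bar f. \tag{6}
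$$

On the vehicle, $\bar s$ is replaced by $R(-\theta)s$, which has the same linearization. The coordinate $\operatorname{Im}\bar Y_1$ is not stored. It is the heading error $\vartheta$, and its equation is imposed through $\omega=\omega_r-\dot\vartheta$. This leaves five internal states. With $m=-\operatorname{Im}\bar Y_2$, whose derivative is given by (6), the speed is

$$
v=v_r-\dot m-\operatorname{Re}(u_r^\top\bar Y). \tag{7}
$$

Let $f=\mathrm e^{\mathrm j\theta_r}\bar f$, $Y=\mathrm e^{\mathrm j\theta_r}\bar Y$ and, for this law, $q=e-m\,\mathrm e^{\mathrm j\theta_r}$. The linearized kinematics $\dot e=(v_r-v+\mathrm jv_r\vartheta)\mathrm e^{\mathrm j\theta_r}$ yield

$$
\dot f=\gamma(s-f),\qquad \dot Y=-Y-\gamma^2u_rf,\qquad \dot q=u_r^\top Y,\qquad |e-q|\le|Y|. \tag{8}
$$

Controlling a nearby virtual point is reminiscent of the transverse function approach [12]. Here the point is moved only by the motion of the reference, and equally in all directions.

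## IV. STABILITY ANALYSIS

### A. An Instability Test

A *mixture* is a probability distribution on finitely many points of $V$. Whenever a mixture is under consideration, $(v,\omega)$, $K$ and $G$ denote the averages of $u_r$, $K(u_r)$ and $G(u_r)$. Insert these averages and $\bar s=D(\mu,\nu)^\top$ into (2), where $D\in\mathbb C^{2\times2}$. Let $\mathcal A(D)$ be the resulting system matrix, and let $\chi(\lambda,D)=\det(\lambda I-\mathcal A(D))$. Define

$$
D_\varphi=yI-xR(\varphi)=\alpha I+\beta J,\qquad \alpha=y-x\cos\varphi,\quad \beta=-x\sin\varphi .
$$

The next lemma adapts the standard averaging argument for fast switching [13] to the delayed loop.

**Lemma 1.** A law fails at gain $x$ if some mixture satisfies one of the following conditions:

(a) for some $\tau>0$, the function $F(\lambda)=\chi\bigl(\lambda,\,yI-x\mathrm e^{-\lambda\tau}R(-\omega\tau)\bigr)$ has a zero with $\operatorname{Re}\lambda>0$;

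(b) $\omega\ne0$, and $\chi(0,D_\varphi)<0$ for some $\varphi$.

*Proof.* On the real axis, $F$ is real and tends to $+\infty$ as $\lambda\to\infty$. Under (b), choose $\tau>0$ with $-\omega\tau\equiv\varphi$ modulo $2\pi$. Then $F(0)<0$, so (a) holds.

Assume (a). Let $u_r$ cycle through the points of the mixture with period $p=\tau/l$, $l\in\mathbb N$, staying at each for a time proportional to its weight. Then $\theta_r(t)-\theta_r(t-\tau)=\omega\tau$ for all $t$. If all vehicles have the same error, (1) becomes

$$
\bar s(t)=y\,(\mu,\nu)^\top(t)-xR(-\omega\tau)\,(\mu,\nu)^\top(t-\tau). \tag{9}
$$

Put $D(\lambda)=yI-x\mathrm e^{-\lambda\tau}R(-\omega\tau)$. Let $\Phi_p(\lambda)$ be the transition matrix over one period of the ordinary differential equation (2) with $\bar s=D(\lambda)(\mu,\nu)^\top$. It is a finite product of matrix exponentials and is entire in $\lambda$. As $p\to0$,

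$$
p^{-1}\bigl(\mathrm e^{\lambda p}I-\Phi_p(\lambda)\bigr)\to\lambda I-\mathcal A(D(\lambda))
$$

uniformly on compact sets. By Hurwitz's theorem, for large $l$ there is a $\lambda$ with $\operatorname{Re}\lambda>0$ such that $\mathrm e^{\lambda p}$ is an eigenvalue of $\Phi_p(\lambda)$.

An eigenvector generates a solution $X$ on $\mathbb R$ with $X(t+p)=\mathrm e^{\lambda p}X(t)$. Hence $X(t-\tau)=\mathrm e^{-\lambda\tau}X(t)$, and $X$ solves (2), (9). Its real or imaginary part is the required solution. ∎

To evaluate (b), order the state as $(\mu,z,\nu)$, so that

$$
-\mathcal A(D_\varphi)=\begin{bmatrix}\alpha k_\parallel+\beta k_\perp&G&\alpha k_\perp-\beta k_\parallel-\omega\iota\\ \omega&-v\iota^\top&0\end{bmatrix}.
$$

Let $G'$ be $G$ without its first column, and let

$$
\Delta=\det[k_\parallel,G],\qquad \Delta_\perp=\det[k_\perp,G],\qquad \Delta'=\det[K,G'].
$$

Expansion along the last row gives

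$$
\begin{aligned}
\chi(0,D_\varphi)={}&\omega(\beta\Delta-\alpha\Delta_\perp)+v(\alpha^2+\beta^2)\Delta'\\
&+\omega^2\det[\iota,G]-v\omega\det[\alpha k_\parallel+\beta k_\perp,\iota,G'].
\end{aligned} \tag{10}
$$

### B. Threshold of the Gain-Scheduled Law

Let $V_\kappa=\{v_{\min}\le v_r\le v_{\max},\ |\omega_r|\le\kappa v_r\}$ with $v_{\min}>0$. Let $x^*(\kappa)$ be the supremum of the gains at which (3) is delay tolerant on $V_\kappa$, and put $k_*=2\psi\sqrt{1+\kappa^2/b}$.

**Theorem 1.**

(i) Suppose that $k_*>1$ and $\kappa/\sqrt b\ge(k_*+1)/(k_*-1)$. Then (3) fails on $V_\kappa$ at every gain $x>2k_*/(k_*-1)^2$, on a reference of constant speed.

(ii) There is a constant $C$, depending only on $\psi$, such that (3) is delay tolerant on $V_\kappa$ at every gain $x\le(2/k_*)(1-C/\sqrt{k_*})$.

Consequently, for fixed $\psi$ and $b$,

$$
x^*(\kappa)=\frac{\sqrt b}{\psi\kappa}\bigl(1+O(\kappa^{-1/2})\bigr)\qquad(\kappa\to\infty).
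$$

*Proof.* (i) Fix a speed $v_r$, choose the time unit so that $\sqrt b\,v_r=1$, and replace $\vartheta$ by $\vartheta/\sqrt b$. The linearization of (3) is then (2) with speed $1$, turn rate $\Omega=\omega_r/(\sqrt b\,v_r)$ and

$$
K=\operatorname{diag}(k,1),\qquad G=(0,k)^\top,\qquad k=2\psi\sqrt{1+\Omega^2}.
$$

For a mixture with averages $\Omega$ and $k$, (10) gives

$$
\chi(0,D_\varphi)/k=1+\Omega^2+2xy-2xy\cos\varphi-x\Omega\,(k+1/k)\sin\varphi .
$$

The minimum over $\varphi$ is negative if and only if

$$
x^2\Omega^2(k+1/k)^2>(1+\Omega^2)(1+\Omega^2+4xy). \tag{11}
$$

Now mix the two extreme turn rates $\pm\kappa v_r$. Both have $k=k_*$, and the weights can be chosen so that the average $\Omega$ equals $(k_*+1)/(k_*-1)$. At $x=2k_*/(k_*-1)^2$ we have $\Omega^2=1+2x$ and $x(k_*+1/k_*)=2y$, so both sides of (11) equal $4y^2(1+2x)$. After division by $x^2$, the left side is constant and the right side is strictly decreasing in $x$. Thus (11) holds for every larger gain, and Lemma 1(b) applies.

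Part (ii) is proved in Appendix A. ∎

The reference in (i) is a slalom with a net turn. The schedule raises the heading gain in response to the instantaneous turn rate, which slows the lateral correction. The delay acts through the mean turn rate. This reference satisfies [1, Assumption 1], under which the cascade of [1] converges at every coupling gain.

**Remark 1.** The instability in (i) also occurs in the nonlinear loop. In the coordinates $(\mu,\nu,\vartheta)$ that loop is $\tau$-periodic, and its period map is smooth. A fixed point of such a map is unstable when the derivative has spectral radius above one [14, Thm. 5.1.5]. The formation error can grow as well: for two vehicles, taking $e_2=-e_1$ in Lemma 1 only shifts $\varphi$ by $\pi$.

### C. References That Reverse

Call a mixture *balanced* if its mean velocity is zero and it gives positive weight to a point with nonzero turn rate.

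**Theorem 2.** A law satisfying Assumption 2 fails on $V$ at every gain $x>0$ in each of the following cases:

(i) $n$ is arbitrary, and $\Delta\ne0$ for some balanced mixture.

(ii) $n=0$, and some balanced mixture gives positive weight to a point $u_0=(v_0,0)$ at which the uncoupled linearization is exponentially stable.

*Proof.* (i) Let $u_1=(v_1,\omega_1)$, $\omega_1\ne0$, have positive weight. Multiply all weights by $1-\varepsilon$ and add $\varepsilon$ to the weight of $u_1$. For small $\varepsilon$ of either sign, this is a mixture with mean velocity $\varepsilon u_1$. By (10),

$$
\chi(0,D_\varphi)=\varepsilon B(\varphi)+O(\varepsilon^2),\qquad
B(\varphi)=\omega_1(\beta\Delta-\alpha\Delta_\perp)+v_1(\alpha^2+\beta^2)\Delta',
$$

where the determinants are taken at $\varepsilon=0$. The odd part of $B$ is $-x\omega_1\Delta\sin\varphi$, so $B(\varphi)\ne0$ for some $\varphi$. Choose a small $\varepsilon$ with $\varepsilon B(\varphi)<0$ and apply Lemma 1(b).

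(ii) By (i), only the case $\Delta=0$ remains. It is treated in Appendix B. ∎

The condition $\Delta\ne0$ holds whenever the averaged loop, with $\nu$ held at zero, is exponentially stable. Thus a law fails if it corrects its remaining errors while the reference makes no net progress.

**Remark 2.** For many laws no switching is needed. Suppose that $K$ and $G$ are continuous at $u_r=0$, with $k_\perp=0$ and $\Delta\ne0$ there. This is the case for laws with constant longitudinal and heading gains, such as [15]. For the constant velocity $\varepsilon u_1$, (10) gives $\chi(0,D_\varphi)=-\varepsilon x\omega_1\Delta\sin\varphi+o(\varepsilon)$. At any positive gain, every circle is therefore unstable for some delay if it is driven slowly enough.

### D. Attainable Gains

**Theorem 3.** Let Assumption 1 hold, let $v_r\ge0$ on $V$, and use (4) with

$$
\rho\le\frac1{10(1+x)(1+2x)} .
$$

Put $E_0=\max_i\sup_{t\le0}|e_i(t)|$ and $\Theta_0=\max_i|\vartheta_i(0)|$.

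(i) If $\Theta_0\le2\rho$, the nonlinear closed loop satisfies $|e_i(t)|\le\max\{2E_0,\ \ell\Theta_0/(2\rho)\}$ for all $i$ and $t$.

(ii) If $\int_0^\infty v_{ri}\,dt=\infty$ for all $i$, then $e_i\to0$ and $\vartheta_i\to0$ in the nonlinear closed loop, from all initial conditions.

(iii) The law is delay tolerant on $V$ at gain $x$.

The proof is in Appendix C. The references may differ between vehicles, stop, and turn on the spot. The parameters depend neither on the curvature nor on the delays.

**Corollary 1.** Let $V$ be symmetric under $\omega_r\mapsto-\omega_r$. Let it contain a point $(v_0,0)$ with $v_0>0$ and a point with $\omega_r\ne0$. Then the following are equivalent:

(a) some memoryless law is delay tolerant on $V$ at some positive gain;

(b) for every gain, some memoryless law is delay tolerant on $V$;

(c) $v_r\ge0$ on $V$.

*Proof.* Theorem 3 shows that (c) implies (b), and (b) implies (a). Suppose that (a) holds and that $(v_2,\omega_2)\in V$ with $v_2<0$. Take $(v_1,\omega_1)\in V$ with $\omega_1\ne0$. Since $v_2<0<v_0$, some convex combination of $v_0,v_1,v_2$ with positive weights vanishes. Splitting the last two weights equally between $(v_l,\pm\omega_l)$, $l=1,2$, gives a balanced mixture.

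Delay tolerance on the empty graph implies exponential stability of the uncoupled linearization at $(v_0,0)$. Theorem 2(ii) now contradicts (a). ∎

**Theorem 4.** For every bounded $V$ and every $x>0$, the law (6), (7) is delay tolerant on $V$ at gain $x$ for all sufficiently small $\gamma$. The solutions of its linearization also tend to zero if every $u_{ri}$ is periodic and not almost everywhere zero.

The proof is in Appendix D. For this law, $\mu-m$ is conserved by the averaged system of every balanced mixture, so $\Delta=0$, as Theorem 2(i) requires.

## V. NUMERICAL EXAMPLE

The following values come from Theorem 1 and (11); no simulation is involved. The tuned direct coupling in [1] has $\psi=0.7$, $b=3\,\mathrm m^{-2}$ and $x=1$, well below the straight-line threshold $2.38$. By Theorem 1(i), it fails once $k_*>2+\sqrt3$, which holds for $\kappa\ge4.3\,\mathrm m^{-1}$.

It also fails on a circle of radius $0.2$ m. There $\Omega^2=25/3$, and the two sides of (11) are $169.6$ and $161.8$. A destabilizing delay is $\tau=5.01/\omega_r$, or $3.3$ s at $0.3$ m/s. The references simulated in [1] have curvature at most $2.1\,\mathrm m^{-1}$, so these examples do not contradict its simulations.

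On a circle, $k=2\psi\sqrt{1+\Omega^2}$, so (11) holds for all sufficiently small radii whenever $x>1/(2\psi)$. The damping that raises the straight-line threshold thus lowers this bound. Since $\min\{2\psi(1+\psi),1/(2\psi)\}<1.2$ for all $\psi$, no tuning of (3) tolerates the gain $1.2$ on all lines and circles.

## VI. CONCLUSIONS

The straight-line threshold of the gain-scheduled direct coupling does not extend to curved references: the true threshold decays like $\sqrt b/(\psi\kappa)$. For forward motion, this is a property of that law, and a look-ahead law admits any prescribed gain. Once the planner can also reverse, no memoryless law scheduled on the reference velocity is delay tolerant, whereas five controller states suffice.

The destabilizing delays can be long, and the references of Theorem 2 switch their velocity without an acceleration bound. Theorem 4 concerns the linearization only. The least number of states that permits reversing remains open.

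## APPENDIX

### A. Proof of Theorem 1(ii)

The proof combines a cross-term Lyapunov function, as in [1, Lemma 2], with a Razumikhin argument [16]. The coefficient of the cross term is chosen to match part (i).

Let $h_0=1/k_*$. By taking $C$ large, we may assume that $h_0$ is small and $x\le2h_0$. Implied constants depend only on $\psi$.

For one vehicle, let $\Omega(t)$ and $k(t)$ be the instantaneous quantities defined in the proof of (i). Put $\eta=\vartheta/\sqrt b$, $h=1/k$, $o=\Omega/k$ and $(r_\parallel,r_\perp)^\top=R(-\theta_r)r$. Then $h_0\le h\le1/(2\psi)$ and $|o|\le1/(2\psi)$. With a prime denoting $k_r^{-1}\,d/dt$,

$$
\mu'=o\nu-\mu-x_i(\mu-r_\parallel),\qquad \nu'=-o\mu+h\eta,\qquad \eta'=-\eta-h\nu-hx_i(\nu-r_\perp).
$$

The function $U=\mu^2+\nu^2+\eta^2+4h_0\nu\eta$ is positive definite, and $U\ge(1-4h_0^2)|e|^2$. Differentiation gives

$$
\begin{aligned}
\tfrac12U'&=-\mu^2-x_i\mu(\mu-r_\parallel)-\eta^2-2h_0\nu\eta-2h_0h\nu^2+\mathcal R,\\
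\mathcal R&=2h_0(h\eta^2-o\mu\eta)-hx_i(\eta+2h_0\nu)(\nu-r_\perp).
\end{aligned}
$$

Suppose that $U_i(t)>0$ and that every sample held by vehicle $i$ was taken when $U_j\le(1+h_0)U_i(t)$. By homogeneity, take $U_i(t)=1$. Then $|e|,|r|\le1+O(h_0)$ and $\eta=O(1)$.

Use $2h_0|\eta|\le h_0^{1/2}\eta^2+h_0^{3/2}$ in $\mathcal R$, and substitute $\nu^2=1-\mu^2-\eta^2-4h_0\nu\eta$. This yields

$$
-2h_0h\nu^2+\mathcal R\le-2h_0h+O(\sqrt{h_0})\,(\mu^2+\eta^2+h_0h).
$$

Hence, with $\delta=C_1\sqrt{h_0}$ for a suitable $C_1$,

$$
\begin{aligned}
\tfrac12U'&\le-(1-\delta)(\mu^2+\eta^2+2h_0h)+(1+\delta)(x|\mu|+2h_0|\eta|)\\
&\le\frac{(1+\delta)^2}{1-\delta}\Bigl(\frac{x^2}4+h_0^2\Bigr)-2(1-\delta)h_0^2 .
\end{aligned}
$$

Since $(1-\delta)^2/(1+\delta)^2\ge1-4\delta$, the last line is a negative constant when $x\le2h_0(1-9\delta)$. Take $C\ge9C_1$. As $k_r\ge2\psi\sqrt b\,v_{\min}$, the condition on the samples then implies $\dot U_i\le-c_0U_i$ for some constant $c_0>0$.

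Let $M$ be the supremum of all $U_j$ up to a time $T$. On $[0,T]$, each $U_i$ decreases whenever it exceeds $M/(1+h_0)$. So $M$ equals the supremum over the initial data, and the solution is bounded.

Suppose that $L=\max_j\limsup U_j>0$. Eventually all held samples have $U_j\le L\sqrt{1+h_0}$. From then on, each $U_i$ decays exponentially while it exceeds $L/\sqrt{1+h_0}$. This contradicts the definition of $L$. ∎

### B. Proof of Theorem 2(ii)

Let $\Delta=0$ for the given balanced mixture. Multiply its weights by $1-\varepsilon$ and add $\varepsilon$ to the weight of $u_0$. This gives mixtures for $\varepsilon\in[-\varepsilon_0,1]$, for some $\varepsilon_0>0$, with $v=\varepsilon v_0$ and $\omega=0$. The averages $K=[k_{lm}]$ and $G=(g_1,g_2)^\top$ are affine in $\varepsilon$. For scalar $\delta$,

$$
\chi(\lambda,\delta I)=\lambda^3+(g_2+\delta k_{11})\lambda^2+\delta(\Delta+vk_{22})\lambda+\delta^2v\det K. \tag{12}
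$$

Write $P(\lambda)=\chi(\lambda,yI)=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$.

As $\tau\to\infty$, the function $F$ of Lemma 1 tends to $P$ locally uniformly in $\operatorname{Re}\lambda>0$. If $P$ has a zero there for some $\varepsilon$, Hurwitz's theorem gives Lemma 1(a). Assume therefore that it has none. Then $a_0,a_1,a_2\ge0$ on $[-\varepsilon_0,1]$, with three consequences.

- At $\varepsilon=1$, exponential stability gives $v_0\det K=\chi(0,I)\ne0$. Thus $a_0=y^2\varepsilon v_0\det K$ is a nonzero polynomial in $\varepsilon$ of degree at most three, with the local minimum $0$ at $\varepsilon=0$. Hence $a_0=c_1\varepsilon^2+O(\varepsilon^3)$ with $c_1>0$.
- At $\varepsilon=1$, the real cubic $P$ has a nonzero real root, which must be negative. So $a_2(1)>0$. Since $a_2$ is affine and $a_2(-\varepsilon_0)\ge0$, also $a_2(0)>0$.
- Since $a_1(0)=y\Delta=0$ and $a_1\ge0$ near zero, $a_1=O(\varepsilon^2)$.

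For small $\varepsilon>0$, put $\sigma=\sqrt{a_0/a_2}=O(\varepsilon)$. Then

$$
P(\mathrm j\sigma)=\mathrm j\sigma(a_1-\sigma^2)=O(\varepsilon^3).
$$

Fix $\varepsilon$ so small that $|P(\mathrm j\sigma)|<x^2a_0/y^2$. If $P(\mathrm j\sigma)=0$, move $\sigma>0$ slightly so that this value becomes nonzero and the inequality persists.

By (12), the polynomial $\zeta\mapsto\chi(\mathrm j\sigma,(y-\zeta)I)$ is quadratic, with leading coefficient $a_0/y^2$ and constant term $P(\mathrm j\sigma)$. The product of its roots has modulus in $(0,x^2)$. One root therefore has the form $x\mathrm e^{-w_0}$ with $\operatorname{Re}w_0>0$.

The last step is the usual frequency-sweeping argument [16]. For $\tau=2\pi l/\sigma$ and integers $l\to\infty$,

$$
F(\mathrm j\sigma+w/\tau)=\chi\bigl(\mathrm j\sigma+w/\tau,(y-x\mathrm e^{-w})I\bigr)\to\chi\bigl(\mathrm j\sigma,(y-x\mathrm e^{-w})I\bigr)
$$

locally uniformly in $w$. The limit is not constant and vanishes at $w_0$. By Hurwitz's theorem, $F$ has a zero with positive real part for large $l$, and Lemma 1(a) applies. ∎

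### C. Proof of Theorem 3

Since $|w_i|\le\rho$, (5) bounds $\vartheta_i$ and $\dot q_i$, so solutions exist for all $t\ge0$. For a level $E>0$, define

$$
S=(1+2x)E,\qquad A=A(E)=\rho\min\{S/\ell,1\}.
$$

Then $\ell A\le\rho S\le E/(10(1+x))$. Whenever $|e_i|,|r_i|\le E$, we have $|s_i|\le S$. Hence $|w_i|\le A$, and $w_i=g\,s_i$ with a scalar $g\ge A/S$.

*Basic estimate.* Suppose in addition that $|\vartheta_i|\le2A$ and $|q_i|\ge E-3\ell A$, and let $\mathbf n=q_i/|q_i|$. Then $\mathbf n^\top e_i\ge E-5\ell A$, so

$$
\mathbf n^\top s_i\ge(1+x_i)(E-5\ell A)-x_iE\ge E/2,\qquad \mathbf n^\top w_i\ge\frac{A}{2(1+2x)} .
$$

Also $|\vartheta_i-\sin\vartheta_i|\le\frac43\rho^2A\le A/(4(1+2x))$. By (5),

$$
\frac{d}{dt}|q_i|\le-\frac{A\,v_{ri}}{4(1+2x)} . \tag{13}
$$

(i) Let $E$ be the supremum of all $|e_j|$ up to a time $T$, and assume $E>0$. By (5), $|\vartheta_i|\le\max\{\Theta_0,A\}$ on $[0,T]$.

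If $\Theta_0>2A$, then $A<\rho$. Hence $A=\rho S/\ell$ and $E\le S<\ell\Theta_0/(2\rho)$.

If $\Theta_0\le2A$, then (13) gives $|q_i|\le\max\{E_0+2\ell A,\ E-3\ell A\}$ on $[0,T]$. Thus $|e_i|\le\max\{E_0+4\ell A,\ E-\ell A\}$. By the definition of $E$, this forces $E\le E_0+4\ell A\le E_0+\frac25E$, so $E\le2E_0$.

(ii) By (5),

$$
|\vartheta_i(t)|\le\rho+|\vartheta_i(0)|\exp\Bigl(-\frac1\ell\int_0^tv_{ri}\Bigr).
$$

So (i) applies from some finite time on, and $L=\max_i\limsup|e_i|$ is finite.

Let $E>L$. Eventually $|e_i|,|r_i|\le E$ for all $i$. Because the references have infinite length, (5) then gives $|\vartheta_i|\le2A$ eventually, and (13) gives $|q_i|\le E-3\ell A$ eventually. Hence $L\le E-\ell A(E)$. Letting $E\downarrow L$ shows that $L=0$. Then $w_i\to0$, and $\vartheta_i\to0$ by (5).

(iii) The linearization obeys (5) with $w=\rho s/\ell$, with $\theta_r$ in place of $\theta$, and without the term $\vartheta-\sin\vartheta$. The arguments above apply with $A=\rho S/\ell$, and they no longer need a restriction on $\Theta_0$. ∎

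### D. Proof of Theorem 4

For one vehicle, define $\hat u\in\mathbb R^2$ and $\hat x\in\mathbb R$ by

$$
\dot{\hat u}=u_r-\hat u,\qquad \dot{\hat x}=\gamma(x_i-\hat x),\qquad \hat u(0)=0,\quad\hat x(0)=0 .
$$

Then $|\hat u|\le1$ and $0\le\hat x\le x$. Put

$$
Z=Y+\gamma^2\hat uf,\qquad Q=q-\hat u^\top Y-\tfrac12\gamma^2|\hat u|^2f,\qquad H=f-(1+\hat x)Q .
$$

The first substitution is the swapping device of adaptive control [17]. From (1) and (8),

$$
\begin{aligned}
\dot Z&=-Z+\gamma^2\hat u\dot f,\\
\dot Q&=2\hat u^\top Z-\gamma^2|\hat u|^2\bigl(f+\tfrac12\dot f\bigr),\\
\dot H&=\gamma\bigl[-H+(1+x_i)(e-Q)-x_ir\bigr]-(1+\hat x)\dot Q .
\end{aligned} \tag{14}
$$

*Bounds.* Let $E>0$, and consider two situations:

- (S1) $|e|,|r|\le E$ on $[0,T]$, and $E$ exceeds a sufficiently large multiple, depending on $\gamma$ and $x$, of the size of the initial data.
- (S2) $|e|,|r|\le E$ for all large $t$.

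The following bounds hold on $[0,T]$ in (S1) and for all large $t$ in (S2), with constants $C$ that depend only on $x$. The stable first-order equations in (8) and (14) give, in turn,

$$
|f|\le CE,\quad |\dot f|\le C\gamma E,\quad |Y|\le C\gamma^2E,\quad |Z|\le C\gamma^3E,\quad |e-Q|+|\dot Q|\le C\gamma^2E .
$$

The last equation of (14) then gives

$$
\frac d{dt}(|H|-\hat xE)\le-\gamma(|H|-\hat xE)+C\gamma^2E,
$$

and hence $|H|\le(\hat x+C\gamma)E$.

*Decrease.* Let $\delta=1/(8(1+x))$ and $W=|Q|+4|Z|^2/(\gamma^2E)$. Take $\gamma$ small in terms of $x$. If $W\ge(1-\delta)E$, then $|Q|\ge(1-2\delta)E$. The component of $f+\frac12\dot f$ along $Q$ is then at least

$$
(1+\hat x)(1-2\delta)E-\hat xE-C\gamma E\ge\tfrac23E .
$$

Using also $8|\dot f|\le E$, we obtain from (14) that, whenever $W\ge(1-\delta)E$,

$$
\dot W\le-\tfrac23\gamma^2E|\hat u|^2+3|\hat u||Z|-\frac{8|Z|^2}{\gamma^2E}\le-\tfrac13\gamma^2E|\hat u|^2 . \tag{15}
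$$

Moreover, $W\le(1-\delta)E$ implies $|e|\le(1-\delta/2)E$.

*Boundedness.* Let $E$ be the supremum of all $|e_j|$ up to time $T$. If $E$ were large enough for (S1), then $W(0)<(1-\delta)E$ for every vehicle. By (15), $|e_j|\le(1-\delta/2)E$ on $[0,T]$ for all $j$, which contradicts the definition of $E$. So the position errors are bounded, and by (8) so are $f$ and $Y$.

*Convergence.* If $\inf v_r>0$, the first component of $\hat u$ is eventually bounded away from zero. If $u_r$ is periodic and not almost everywhere zero, $\hat u$ converges to a nonzero periodic function. In both cases $\int_0^\infty|\hat u|^2dt=\infty$.

Let $L=\max_j\limsup|e_j|$ and $E>L$. Then (S2) holds, and (15) forces $W\le(1-\delta)E$ eventually, for every vehicle. Hence $L\le(1-\delta/2)E$, and letting $E\downarrow L$ gives $L=0$. By (8), $f$ and $Y$ tend to zero, and so does $\vartheta=\operatorname{Im}\bar Y_1$. ∎
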